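\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{lmodern,mathtools,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\bm{1}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\utau}{\overline{\tau}}
\newcommand{\ltau}{\underline{\tau}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\GLS}{\mathrm{GLS}}
\DeclareMathOperator{\Var}{Var}
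\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Nearly Shortest Robust Confidence Intervals\\ for Arbitrary Classes of Weighted Estimands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A confidence interval is robust for a class of weights if it is valid for each of the corresponding weighted averages of $K$ group-level effects. I study how short such an interval can be, for every compact convex class, when the estimates are normal with known covariance. The minimax excess of its length over the true range of estimands equals, up to powers of $\log K$, the largest dispersion of an endpoint of that range under a prior that makes the distribution of the estimates satisfy a Poincar\'e inequality. Up to a factor of order $K^{\e}$, it also equals the largest gap between two such priors whose first $O(1/\e)$ cumulants nearly agree. Finally, for any quadratic measure of heterogeneity, one robust interval matches at every parameter value the bias bound of Vilfort (2026) evaluated at the \emph{true} heterogeneity, up to a factor $1+\e$ and an additive term of order $K^{\e}$ times the shortest length possible under homogeneous effects. The intervals are randomized and come from the minimax theorem. I do not give an efficient algorithm.
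\end{abstract}

\clearpage

\section{Introduction}\label{sec:intro}
Event studies and multisite experiments produce many group-level estimates, which are usually summarized by a weighted average. When effects vary across groups, readers who prefer different weights care about different estimands. \citet{vilfort} proposes to report one confidence interval (CI) that is valid for every weight vector in a class $\Lambda$. His \emph{robust CI} widens a conventional CI by the product of two terms: an upper confidence bound on the heterogeneity of effects, and the largest distance from the centering weights to $\Lambda$.

A robust CI can be long for three reasons. The estimands may really be far apart, the data may be unable to rule out that they are, or the procedure may be wasteful. Only the first two justify the conclusion that a study's evidence is sensitive to the choice of weights. To tell them from the third, one needs to know how short a robust CI can be.

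The answer depends delicately on $\Lambda$. The endpoints of the range of estimands are support functions, so the question contains that of estimating an arbitrary norm of a normal mean. Even among $L_r$ norms, the minimax rate changes by a polynomial factor according to whether $r$ is an even integer \citep{lns}. Rates are known for particular families, typically by exploiting independence across coordinates. Correlated estimates and general restrictions on the weights remove that structure.

In this paper, I characterize the attainable length for every compact convex class and every known covariance matrix in the normal model. All bounds hold for each number of groups $K$, with constants that depend on neither the class nor the covariance matrix.

My first result concerns \emph{excess length}, the amount by which a robust CI is longer than the true range of estimands. Call a prior on the effects \emph{cohesive} if the implied distribution of the estimates satisfies a Poincar\'e inequality with at most twice the constant of the sampling noise. I show that the minimax excess length equals, up to powers of $\log K$, the largest dispersion of an endpoint of the range under a cohesive prior (Proposition \ref{prop:excess}). The lower bound is elementary. The substance is the upper bound, which says that there is no other obstacle. It rests on a decomposition (Proposition \ref{prop:decomp}): for any finitely supported prior, one can discard part of the data so that the posterior is nearly cohesive, at a noise level larger by a power of $\log K$. The same argument applies to any scalar estimand and any parameter set (Proposition \ref{prop:general}).

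My second result puts this characterization in terms of moments. The standard lower bound for a nonsmooth functional uses two product priors with matching moments. I show that independence can be replaced by cohesion. Two cohesive priors whose first $O(1/\e)$ cumulant tensors nearly agree are hard to distinguish once the noise is inflated by a large multiple of $K^{\e}$ (Proposition \ref{prop:matching}). In this form, moment matching determines the excess length of every class up to a factor of order $K^{\e}$ (Proposition \ref{prop:complete}).

My third result concerns total length. Fix any quadratic measure of heterogeneity $H(\theta)$, and let $R$ be the corresponding minimax distance between weights. A researcher who knew $H(\theta)$ could allow $R\,H(\theta)$ for bias. Let $L^{*}$ be the shortest length that any robust CI can attain when effects are homogeneous. I show that a single robust CI, which assumes no bound on heterogeneity, has length at most
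\begin{align*}
2(1+\e)R\,H(\theta)+CK^{\e}L^{*}
\end{align*}
with high probability at every $\theta$ (Proposition \ref{prop:length}). Neither $R\,H(\theta)$ nor $L^{*}$ can be avoided, and the constant $2$ is sharp for centrally symmetric classes. Thus the bound of \citet{vilfort} has the right form for every class. What can be improved is the allowance for estimating heterogeneity, which in his interval is of order $RK^{1/4}$ and can exceed $L^{*}$ by a power of $K$.

These results leave logarithmic rates unresolved, and the procedures are shown to exist rather than computed. They are benchmarks for practical intervals.

A large literature characterizes minimax rates by moduli of continuity. This approach is sharp for linear estimands \citep{donoholiu,ak} and extends to separable ones \citep{pw}. \citet{kwonsun} give CIs for one weighted estimand under a known bound on heterogeneity. Moment matching for nonsmooth estimands is developed in \citet{lns} and \citet{cailow} and surveyed in \citet{wuyang}. For $\ell_p$ norms, tests of a small norm against a large one are studied by \citet{ingster} and \citet{kania}, whose results are more precise than mine in those cases. For general sets, recent work concerns a point null. \citet{apv} relate the detection radius of a subset of the sphere to a geometric parameter, and \citet{blocks} shows that this parameter determines the radius up to constants. Point nulls govern $L^{*}$. Excess length and length under heterogeneity involve two composite hypotheses, and I know of no earlier characterization of either for an arbitrary class.

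The proofs use ideas from several sources. Decompositions of a measure into concentrated or weakly correlated pieces appear in \citet{austin}, \citet{eldan}, and \citet{em}. Here the label of the piece must be computable from the noisy data, and the pieces must satisfy a full Poincar\'e inequality. To obtain both, I iterate the information bottleneck of \citet{tishby}, using its link to strong data processing inequalities \citep{agkn} and the shifted chain rule of \citet{ac}. Repeated use of a Poincar\'e inequality under moment conditions is related to \citet{fathi}. The use of inner products between independent draws from a prior is familiar from \citet{kwb}.

Section \ref{sec:setting} sets up the problem. Section \ref{sec:cohesive} defines cohesive priors and states the decomposition. Section \ref{sec:excess} treats excess length and Section \ref{sec:length} treats total length. Section \ref{sec:conclusion} concludes. The appendices contain all proofs.

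\section{Model Setting}\label{sec:setting}
Let $\theta\in\R^{K}$, with $K\geq2$, collect the group-level effects. I maintain the two assumptions of the normal model in \citet{vilfort}.

\begin{assumption}\label{ass:normal}
The researcher observes $\htheta\sim N(\theta,\Sigma)$ and knows the positive definite matrix $\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:class}
The class $\Lambda$ is a nonempty compact convex subset of $\{\lambda\in\R^{K}:\one'\lambda=1\}$.
\end{assumption}

The estimands $\lambda'\theta$ fill the interval with endpoints
\begin{align*}
\ltau(\theta)=\min_{\lambda\in\Lambda}\lambda'\theta,\qquad \utau(\theta)=\max_{\lambda\in\Lambda}\lambda'\theta.
\end{align*}
Write $\sigma_{\lambda}^{2}=\lambda'\Sigma\lambda$. Fix $\alpha\in(0,0.1]$. A closed interval $CI$, computed from $\htheta$ and independent randomization, is \emph{robust} if
\begin{align*}
\PP_{\theta}\{\lambda'\theta\in CI\}\geq1-\alpha,\qquad\forall\lambda\in\Lambda,\quad\forall\theta\in\R^{K}.
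\end{align*}
The union over $\lambda\in\Lambda$ of the conventional CIs is robust. So is the interval of \citet{vilfort} when its two error levels sum to $\alpha$.

Let $\ell(CI,\theta)$ be the $(1-\alpha)$-quantile of the length of $CI$ under $\theta$. With infima taken over robust CIs, the \emph{minimax excess length} and the \emph{shortest length under homogeneity} are
\begin{align*}
E^{*}(\Lambda)=\inf_{CI}\sup_{\theta}\big[\ell(CI,\theta)-\{\utau(\theta)-\ltau(\theta)\}\big],\qquad L^{*}(\Lambda)=\inf_{CI}\ell(CI,0).
\end{align*}
Replacing $0$ by another multiple of $\one$ does not change $L^{*}(\Lambda)$.

\begin{example*}[Bounded Variance]
Let $H^{2}(\theta)=\theta'Q\theta=\min_{c}(\theta-c\one)'\Sigma^{-1}(\theta-c\one)$ be the generalized least squares (GLS) measure of heterogeneity. Let $\tau_{\GLS}(\theta)$ be the minimizing $c$, and $\sigma_{\GLS}^{2}$ the variance of its estimator. If $\Lambda$ consists of all weights with $\sigma_{\lambda}^{2}\leq\sigma_{\GLS}^{2}+R^{2}$, then $\utau(\theta)=\tau_{\GLS}(\theta)+R\,H(\theta)$.
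\end{example*}

\begin{example*}[Capped Weights]
Let $\Sigma=I$ and $K$ be even, and let $\Lambda$ impose $0\leq\lambda_{k}\leq2/K$. Then $\utau(\theta)$ is the average of the larger half of the effects.
\end{example*}

\begin{example*}[Regional Reweighting]
Let $\Sigma=I$, and let the groups form $J\geq2$ regions of $J$ sites each. Each reader moves away from equal weights by a vector of norm at most $R$ that sums to zero and is supported on one region. Let $\Lambda$ be the convex hull of these weights, with $R\geq K^{-1/2}$.
\end{example*}

\section{Cohesive Priors}\label{sec:cohesive}
Given a prior $\nu$ on $\theta$ and $v>0$, let $W$ have distribution $\nu*N(0,v\Sigma)$. I call $\nu$ \emph{cohesive at level $v$} if
\begin{align}\label{eq:cohesive}
\Var f(W)\leq2v\,\E\big[\nabla f(W)'\Sigma\nabla f(W)\big]\qquad\text{for all locally Lipschitz }f.
\end{align}
Let $\cP_{v}$ be the set of such priors. It does not depend on the estimand, and it consists of the priors in $\cP_{1}$ scaled by $\sqrt{v}$. When no level is stated, I mean $v=1$.

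A point mass satisfies \eqref{eq:cohesive} with $v$ in place of $2v$. Cohesion therefore says that the marginal distribution of the data is about as hard to cut in two as the noise alone. The prior itself need not have this property. It may consist of distant clusters, provided that the noise merges them.

A posterior need not be cohesive, because the data can leave some feature of $\theta$ on the verge of being revealed. The next result shows that this can always be repaired by discarding data. For $\delta\in(0,1)$, define
\begin{align*}
v(K,\delta)=9\big(1+\lceil\log_{2}(K/\delta^{2})\rceil\big)^{3},
\end{align*}
and let $\TV$ denote total variation distance.

\begin{proposition}\label{prop:decomp}
Let $\theta$ have a finitely supported prior $\pi$, and let $\delta\in(0,1)$. There is a finite-valued statistic $T$, computed from $\htheta$ and independent randomization, and there are priors $\nu_{T}\in\cP_{v(K,\delta)}$ on the support of $\pi$, such that
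\begin{align*}
\E\,\TV\big(\Law(\theta\mid T),\nu_{T}\big)\leq\delta.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app:decomp}.
\end{proof}

The idea is as follows. Any distribution can be split into cohesive pieces by revealing a suitable label, but the researcher cannot compute a label of $\theta$. She can instead compute a label of a noisy copy of $\theta$. This leaks information about the noise, so the resulting posterior is only close to cohesive. The leak is bounded by the information in the label. A distribution that is already close to cohesive needs a label with little information. Repeating the step on fresh copies therefore halves the error each time.

Proposition \ref{prop:decomp} reduces inference to a problem with no data. For a measurable estimand $g$ on a measurable set $\Theta\subseteq\R^{K}$, define the \emph{cohesive modulus}
\begin{align*}
\omega_{v}(g,\Theta)=\sup\big\{\E_{\nu}|g(\theta)-\E_{\nu}g(\theta)|:\nu\in\cP_{v},\ \nu(\Theta)=1,\ \E_{\nu}|g|<\infty\big\}.
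\end{align*}

\begin{proposition}\label{prop:general}
For any $g$ and $\Theta$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every estimator $\hat g$ satisfies $\sup_{\theta\in\Theta}\{\E_{\theta}(\hat g-g(\theta))^{2}\}^{1/2}\geq\omega_{1/3}(g,\Theta)/2$.
\item For each $\beta\in(0,1)$, with $v=v(K,\beta/2)$, some randomized estimator $\hat g\in[-\infty,\infty]$ satisfies
\begin{align*}
\sup_{\theta\in\Theta}\PP_{\theta}\{|\hat g-g(\theta)|>2\omega_{v}(g,\Theta)/\beta\}\leq\beta.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The minimax theorem alone expresses minimax risk as a supremum of Bayes risks, which involve posteriors under arbitrary priors. In Proposition \ref{prop:general} no posterior appears. To show that an accurate estimator exists, it is enough to deduce a bound on the dispersion of $g(\theta)$ from \eqref{eq:cohesive}.

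\section{Minimax Excess Length}\label{sec:excess}

\subsection{The Cohesive Modulus}
Since $\utau$ is positively homogeneous, changing the level only rescales its modulus. Define $\omega(\Lambda)=\omega_{1}(\utau,\R^{K})$.

\begin{proposition}\label{prop:excess}
There are constants $c,C>0$, depending only on $\alpha$, such that for all $K$, $\Sigma$, and $\Lambda$,
\begin{align*}
c\,(\log K)^{-1/2}\,\omega(\Lambda)\leq E^{*}(\Lambda)\leq C\,(\log K)^{3/2}\,\omega(\Lambda).
\end{align*}
The upper bound holds for a CI that contains the entire range $[\ltau(\theta),\utau(\theta)]$ with probability at least $1-\alpha$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:excess}.
\end{proof}

\subsection{Moment Matching}
The next result gives a way to find hard pairs of priors. Let $\kappa_{k}(\nu)$ be the $k$th cumulant tensor of $\Sigma^{-1/2}\theta$ under $\nu$. The norm $\norm{\cdot}$ of a vector, matrix, or tensor is the square root of the sum of its squared entries. Call two priors \emph{$D$-matched} if both are cohesive and
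\begin{align*}
\norm{\kappa_{k}(\nu_{1})-\kappa_{k}(\nu_{0})}\leq1,\qquad k=1,\ldots,D.
\end{align*}

\begin{proposition}\label{prop:matching}
Let $\e\in(0,1]$ and let $D\geq6/\e$ be an integer. There is a constant $C$, depending only on $\e$, such that any $D$-matched priors satisfy
\begin{align*}
\TV\big(\nu_{0}*N(0,a^{2}\Sigma),\ \nu_{1}*N(0,a^{2}\Sigma)\big)\leq C/a,\qquad\forall a\geq K^{\e}.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app:matching}.
\end{proof}

No independence or symmetry across groups is assumed. The key step is that, under a cohesive prior and inflated noise, the posterior mean is close to a polynomial of bounded degree. Its coefficients depend only on low-order moments.

Let $\mu_{D}(\Lambda)$ be the supremum of $|\E_{\nu_{1}}\utau(\theta)-\E_{\nu_{0}}\utau(\theta)|$ over $D$-matched pairs.

\begin{proposition}\label{prop:complete}
Let $\e\in(0,1]$ and let $D\geq6/\e$ be an integer. There are constants $c,C>0$, depending only on $(\alpha,\e,D)$, such that for all $K$, $\Sigma$, and $\Lambda$,
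\begin{align*}
c\,K^{-\e}\mu_{D}(\Lambda)\leq E^{*}(\Lambda)\leq C\,(\log K)^{3/2}\mu_{D}(\Lambda).
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app:complete}.
\end{proof}

The first two examples show how the familiar smooth and nonsmooth rates arise from these formulas.

\begin{example*}[Bounded Variance, continued]
Take $\Sigma=I$. Under a cohesive prior, let $\bar H^{2}=\E H^{2}(\theta)$. Applying \eqref{eq:cohesive} to centered linear and quadratic functions shows that $H^{2}(\theta)$ has standard deviation $O(\bar H+\sqrt K)$. The standard deviation of $H(\theta)$ is then $O(\min\{\bar H,1+\sqrt K/\bar H\})=O(K^{1/4})$. Conversely, the point mass at zero and $N(0,K^{-1/2}I)$ are $D$-matched for every $D$. Together with a pair of point masses, this gives the rate $\sigma_{\GLS}+RK^{1/4}$, which the interval of \citet{vilfort} attains.
\end{example*}

\begin{example*}[Capped Weights, continued]
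Every product prior on $[-1/4,1/4]^{K}$ is cohesive.\footnote{In one dimension, the chi-squared divergence between the laws of $\htheta$ at two such values is at most $e^{1/4}-1<1/2$. Hence $\Var\E[f\mid\theta]\leq\Var f/2$ for every statistic $f$. This gives \eqref{eq:cohesive} as in Lemma \ref{lem:contract}, and Poincar\'e inequalities extend to products.} Since $|x|$ is not a polynomial, two symmetric laws on this interval share their first $D$ moments but differ in mean absolute value. Their products show that $\mu_{D}(\Lambda)$ stays bounded away from zero as $K$ grows. The excess length therefore decays more slowly than any power of $K$. The smallest bounded variance class containing $\Lambda$ has excess length of order $K^{-1/4}$.
\end{example*}

\section{Length under Heterogeneity}\label{sec:length}
I now use the decomposition to obtain an explicit formula for total length. Let $M$ be any positive semidefinite matrix whose null space is spanned by $\one$, and let $M^{+}$ be its pseudoinverse. Define
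\begin{align*}
H_{M}(\theta)=\sqrt{\theta'M\theta},\qquad R_{M}=\min_{w\in\Lambda}\max_{\lambda\in\Lambda}\sqrt{(\lambda-w)'M^{+}(\lambda-w)}.
\end{align*}
At a minimizing $w$, every $\lambda\in\Lambda$ satisfies $|(\lambda-w)'\theta|\leq R_{M}H_{M}(\theta)$. The choice $M=Q$ gives the bias bound and minimax-bias weights of \citet{vilfort}. Other choices give the population-weighted variance of effects, or their roughness across cohorts.

Let $d_{M}$ be the diameter of $\Lambda$ in the same distance. Then $R_{M}\leq d_{M}\leq2R_{M}$, and $d_{M}=2R_{M}$ when $\Lambda$ is centrally symmetric.

\begin{proposition}\label{prop:length}
Let $\e\in(0,1]$. There is a constant $C$, depending only on $(\alpha,\e)$, such that the following hold for all $K$, $\Sigma$, $\Lambda$, and $M$.
\begin{enumerate}[label=(\roman*)]
\item Every robust CI satisfies
\begin{align*}
\sup_{H_{M}(\theta)\leq\eta}\ell(CI,\theta)\geq\max\{d_{M}\eta,\ L^{*}(\Lambda)\},\qquad\forall\eta\geq0.
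\end{align*}
\item Some robust CI satisfies
\begin{align*}
\ell(CI,\theta)\leq2(1+\e)R_{M}H_{M}(\theta)+CK^{\e}L^{*}(\Lambda),\qquad\forall\theta\in\R^{K}.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:length}.
\end{proof}

One interval is thus within a factor of order $K^{\e}$ of the optimum at all levels of heterogeneity simultaneously. The proof shows that, if a cohesive prior puts substantial mass where $H_{M}(\theta)\leq\eta$, then $\theta$ splits into two parts. One obeys the heterogeneity bound on average. The other cannot be told from zero at a slightly higher noise level.

\begin{example*}[Regional Reweighting, continued]
At $\theta=0$, both the interval of \citet{vilfort} and the union of conventional CIs have length of order $RK^{1/4}$. Applying his heterogeneity bound within each region, with a Bonferroni correction, gives $L^{*}(\Lambda)=O(RK^{1/8}(\log K)^{1/4})$. Both existing intervals are therefore too long by a power of $K$. Proposition \ref{prop:length} says that a polynomial gain available under homogeneity, in this or any other class, can be kept until the bias bound itself dominates.
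\end{example*}

\begin{remark}[The Role of Quadratic Heterogeneity]
The additive formula does not extend to all measures of heterogeneity. When the $\ell_{1}$ norm defines both the null and the alternative, the required separation can be polynomially larger than the radius of the null plus the separation for a point null \citep{ingster,kania}. Proposition \ref{prop:length} rules this out for ellipsoids, whatever the class of weights.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
In the normal model, the limits of robust inference can be described without structure on the class of weights beyond compactness and convexity. Excess length is governed by cohesive priors, and its polynomial rate by finitely many of their cumulants. Total length is, up to a subpolynomial factor, the bias bound of \citet{vilfort} plus the length required under homogeneity. It remains to remove the logarithmic and $K^{\e}$ factors, to allow for an estimated covariance matrix, and to determine when the bounds can be attained in polynomial time.

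\clearpage
\appendix
\begin{center}
\LARGE Supplemental Appendix
\end{center}

\section{Notation and Standard Facts}
Replacing $(\theta,\lambda,M)$ by $(\Sigma^{-1/2}\theta,\Sigma^{1/2}\lambda,\Sigma^{1/2}M\Sigma^{1/2})$, I take $\Sigma=I$. Write $\gamma_{v}=N(0,vI)$, and let $Z,Z',Z_{1},\ldots$ be independent standard normal vectors. I use $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathsf{W}$ for the quadratic Wasserstein distance. For a random vector or tensor, $\norm{X}_{r}=(\E\norm{X}^{r})^{1/r}$. Constants $c$ and $C$ may change from line to line and never depend on $K$, $\Lambda$, or $M$.

\paragraph{Splitting.} By sufficiency of the sample mean, one observation from $N(\theta,I)$ and independent randomization produce $m$ independent observations from $N(\theta/\sqrt m,I)$.

\paragraph{Minimax Theorem.} Consider the model $\{N(\theta,I):\theta\in\Theta\}$, a compact metric action space, and a bounded loss that is lower semicontinuous in the action. Some randomized rule has maximum risk equal to the supremum of the Bayes risk over finitely supported priors \citep{strasser}.

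\paragraph{Transport Inequality.} Every distribution $\rho$ satisfies $\mathsf{W}^{2}(\rho,\gamma_{1})\leq2\KL(\rho\|\gamma_{1})$ \citep{talagrand}.

\paragraph{Poincar\'e Constants.} Say that $X$ has Poincar\'e constant $b^{2}$ if $\Var f(X)\leq b^{2}\E\norm{\nabla f(X)}^{2}$ for all locally Lipschitz $f$. The following facts are standard \citep[Chapter 4]{bgl}.
\begin{itemize}
\item The law $\gamma_{v}$ has constant $v$.
\item Constants add under convolution. A product measure has the largest constant of its factors.
\item Constants are preserved by $1$-Lipschitz maps. A change of density with values in $[c_{1},c_{2}]$ multiplies them by at most $c_{2}/c_{1}$.
\item A finite constant implies that the moment generating function is finite near zero.
\end{itemize}
In particular, $\cP_{v}$ increases with $v$. Also, $\cP_{1}$ is closed under affine maps whose linear part satisfies $\norm{F}_{\op}\leq1$. Indeed, $F\theta+Z$ has the law of $F(\theta+Z_{1})+(I-FF')^{1/2}Z_{2}$, a $1$-Lipschitz image of $(\theta+Z_{1},Z_{2})$. Finally, applying the Poincar\'e inequality to $\norm{f}^{r/2}$ and then H\"older's inequality gives, for any vector-valued polynomial $f$ and $r\geq4$,
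\begin{align}\label{eq:Lr}
\norm{f(X)}_{r}\leq\norm{f(X)}_{r/2}+\tfrac{r}{2}\,b\,\norm{\nabla f(X)}_{r}.
\end{align}

\section{Proofs for the Cohesive Modulus}

\subsection{Proof of Proposition \ref{prop:decomp}}\label{app:decomp}
Call a finitely supported law $\rho$ \emph{$(s,\beta)$-contracting} if
\begin{align*}
\KL(\rho'*\gamma_{s}\,\|\,\rho*\gamma_{s})\leq\beta\KL(\rho'\|\rho),\qquad\forall\rho'\ll\rho.
\end{align*}
A point mass is $(0,0)$-contracting.

\begin{lemma}\label{lem:contract}
If $s>0$ and $\rho$ is $(s,1/2)$-contracting, then $\rho\in\cP_{s}$.
\end{lemma}
\begin{proof}
Let $X\sim\rho$ and $Y=X+\sqrt sZ$. For $g$ with $\E g(X)=0$, take $\rho'=(1+pg)\rho$. The density of $\rho'*\gamma_{s}$ relative to $\rho*\gamma_{s}$ is $1+p\E[g(X)\mid Y]$, and $g$ is bounded. Expanding to second order in $p$ gives $\norm{\E[g(X)\mid Y]}_{2}^{2}\leq\norm{g(X)}_{2}^{2}/2$.

The adjoint operator has the same norm, so $\Var\E[f(Y)\mid X]\leq\Var f(Y)/2$ for square integrable $f$. By the law of total variance and the Gaussian Poincar\'e inequality,
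\begin{align*}
\Var f(Y)\leq2\E\Var(f(Y)\mid X)\leq2s\,\E\norm{\nabla f(Y)}^{2}.
\end{align*}
Truncation extends this to all locally Lipschitz $f$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $X$ be finitely supported, let $\rho$ be $(s,\beta)$-contracting, and let $r\geq0$, $t>0$, and $\beta'>\beta$. There is a finite-valued $U$, generated from $X$ and independent randomization, such that each $\Law(X\mid U=u)$ is $(r+s+t,\beta')$-contracting and
\begin{align*}
I(U;X)\leq\frac{\mathsf{W}^{2}(\Law(X)*\gamma_{r},\rho)}{2t(\beta'-\beta)}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde X=X+\sqrt rZ_{1}$ and $Y=\tilde X+\sqrt sZ_{2}+\sqrt tZ_{3}$. Choose a finite-valued $U$ that maximizes $I(U;Y)-\beta'I(U;X)$. To see that a maximizer exists, write the objective as $\E\Psi(\Law(X\mid U))$, where
\begin{align*}
\Psi(\rho')=\KL(\rho'*\gamma_{r+s+t}\,\|\,\Law(Y))-\beta'\KL(\rho'\|\Law(X)).
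\end{align*}
The choices of $U$ correspond to representations of $\Law(X)$ as a finite mixture. The function $\Psi$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. The maximum is therefore attained. It is nonnegative because $U$ may be constant.

Fix $u$, and let $\rho_{u}=\Law(X\mid U=u)$ and $\rho'\ll\rho_{u}$. For small $p>0$, write $\rho_{u}=p\rho'+(1-p)\rho''$, where $\rho''$ is a probability measure with $\KL(\rho''\|\rho_{u})=O(p^{2})$. Refining $U$ according to this mixture cannot increase the objective. By the chain rule for mutual information,
\begin{align*}
p\KL(\rho'*\gamma_{r+s+t}\,\|\,\rho_{u}*\gamma_{r+s+t})\leq\beta'p\KL(\rho'\|\rho_{u})+O(p^{2}).
\end{align*}
Dividing by $p$ and letting $p\to0$ shows that $\rho_{u}$ is contracting.

It remains to bound $I(U;X)$. For random vectors $(V,V')$ independent of $Z$, and any law $\mu$,
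\begin{align}\label{eq:shift}
\KL\big(\Law(V'+\sqrt tZ)\,\|\,\mu*\gamma_{t}\big)\leq\KL(\Law(V)\|\mu)+\frac{\E\norm{V-V'}^{2}}{2t}.
\end{align}
To verify this, compare the law of $(V,V'+\sqrt tZ)$ with the law whose first coordinate is $x\sim\mu$ and whose second is $N(x,tI)$. Data processing, the chain rule, and convexity give \eqref{eq:shift}.

Let $X^{*}\sim\rho$ be generated from $\tilde X$ by an optimal coupling, and put $\Delta=\E\norm{X^{*}-\tilde X}^{2}$. Then $U\to X\to X^{*}$ is a Markov chain. Apply \eqref{eq:shift} conditionally on $U$, with $V=X^{*}+\sqrt sZ_{2}$, $V'=\tilde X+\sqrt sZ_{2}$, and $\mu=\rho*\gamma_{s}$. This yields
\begin{align*}
\beta'I(U;X)\leq I(U;Y)&\leq\E\KL\big(\Law(Y\mid U)\,\|\,\rho*\gamma_{s+t}\big)\\
&\leq\E\KL\big(\Law(X^{*}\mid U)*\gamma_{s}\,\|\,\rho*\gamma_{s}\big)+\frac{\Delta}{2t}\\
&\leq\beta I(U;X^{*})+\frac{\Delta}{2t}\leq\beta I(U;X)+\frac{\Delta}{2t}.\qedhere
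\end{align*}
\end{proof}

I now prove the proposition. Let $n=\lceil\log_{2}(K/\delta^{2})\rceil$. Suppose first that $n+1$ independent observations $\theta+Z_{0},\ldots,\theta+Z_{n}$ are available. Put $t=8(n+1)$ and $\beta_{j}=j/(2n+2)$, so that $2t(\beta_{j+1}-\beta_{j})=8$.

For $j=0,\ldots,n$, I construct a finite-valued randomized statistic $T_{j}$ of the first $j+1$ observations. With it I construct a $(jt,\beta_{j})$-contracting law $\rho_{j}$, determined by $T_{j}$, such that
\begin{align}\label{eq:defect}
\E\Delta_{j}\leq3K2^{-j},\qquad\text{where }\Delta_{j}=\mathsf{W}^{2}(\pi_{j}*\gamma_{1},\rho_{j}),\quad\pi_{j}=\Law(\theta\mid T_{j}).
\end{align}
For $j=0$, let $T_{0}$ be a finite-valued function of $\theta+Z_{0}$ with $\E\norm{T_{0}-\theta}^{2}\leq2K$, and let $\rho_{0}$ be the point mass at $T_{0}$.

For the inductive step, work conditionally on $T_{j}$, and write $Z=Z_{j+1}$. Since $\rho_{j}$ is discrete, $\Delta_{j}>0$. Choose a finite-valued function $X$ of $\theta+Z$ with $\norm{X-\theta-Z}_{2}\leq0.1\sqrt{\Delta_{j}}$. Apply Lemma \ref{lem:label} to $X$ and $\rho_{j}$, with $r=0$ and $\beta'=\beta_{j+1}$. It gives $U$ with
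\begin{align*}
I(U;X)\leq(1.1)^{2}\Delta_{j}/8.
\end{align*}
Set $T_{j+1}=(T_{j},U)$ and $\rho_{j+1}=\Law(X\mid U)$. Coupling the noise conditionally on $(\theta,U)$ and using the transport inequality,
\begin{align*}
\E\,\mathsf{W}^{2}\big(\pi_{j+1}*\gamma_{1},\Law(\theta+Z\mid U)\big)
&\leq\E\,\mathsf{W}^{2}\big(\gamma_{1},\Law(Z\mid\theta,U)\big)\\
&\leq2I(U;Z\mid\theta)\leq2I(U;\theta,Z)=2I(U;X).
\end{align*}
By the triangle inequality, $(\E\Delta_{j+1})^{1/2}\leq(0.55+0.1)\sqrt{\Delta_{j}}$. Since $0.65^{2}<1/2$, averaging over $T_{j}$ proves \eqref{eq:defect}.

Let $T=T_{n}$. Conditionally on $T$, apply Lemma \ref{lem:label} once more, now to $X=\theta$ and $\rho_{n}$, with $r=1$ and $\beta'=1/2$. This last label need not be observable. It represents $\pi_{n}$ as a mixture of $(1+(n+1)t,1/2)$-contracting laws whose average divergence from $\pi_{n}$ is at most $\Delta_{n}/8$. Let $\nu_{T}$ be one with the smallest divergence. By Lemma \ref{lem:contract}, $\nu_{T}\in\cP_{9(n+1)^{2}}$. By Pinsker's inequality,
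\begin{align*}
\E\TV(\pi_{n},\nu_{T})\leq(\E\Delta_{n}/16)^{1/2}\leq\delta.
\end{align*}
Finally, split the single observation $\htheta$ into $n+1$ observations of $\theta/\sqrt{n+1}$. Undoing this rescaling multiplies the level by $n+1$, which gives $v(K,\delta)$.

\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}
For (i), let $r<\infty$ be the maximum root mean squared error of $\hat g$. By Jensen's inequality, I may take $\hat g$ to be nonrandomized. Let $\theta\sim\nu\in\cP_{1/3}$, and define
\begin{align*}
W=\theta+\sqrt{1/3}\,Z,\qquad f(x)=\E\,\hat g(x+\sqrt{2/3}\,Z').
\end{align*}
Then $\norm{f(W)-g(\theta)}_{2}\leq r$ and $\E\Var(\hat g\mid W)\leq r^{2}$. Gaussian integration by parts and Bessel's inequality give $\norm{\nabla f(W)}^{2}\leq\frac32\Var(\hat g\mid W)$. By \eqref{eq:cohesive}, $\Var f(W)\leq r^{2}$. Hence $g(\theta)$ has standard deviation at most $2r$.

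For (ii), assume that $t=2\omega_{v}(g,\Theta)/\beta$ is finite. Use the lower semicontinuous loss $1\{|a-g(\theta)|>t\}$ for $a\in[-\infty,\infty]$. Given a finitely supported prior on $\Theta$, apply Proposition \ref{prop:decomp} with $\delta=\beta/2$ and report $\E_{\nu_{T}}g$. By Markov's inequality, the expected loss under $\nu_{T}$ is at most $\beta/2$. The Bayes risk is therefore at most $\beta$, and the minimax theorem completes the proof.

\subsection{Proof of Proposition \ref{prop:excess}}\label{app:excess}
By homogeneity, $\omega_{v}(\utau,\R^{K})=\sqrt v\,\omega(\Lambda)$. The same holds for $\ltau(\theta)=-\utau(-\theta)$.

For the upper bound, apply Proposition \ref{prop:general}(ii) to both endpoints with $\beta=\alpha/2$. Move each estimate outward by $t=4\sqrt{v(K,\alpha/4)}\,\omega(\Lambda)/\alpha$, and report any fixed interval if the resulting one is empty. With probability at least $1-\alpha$, the reported interval contains the range and is longer by at most $4t$.

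For the lower bound, take a robust CI with worst-case excess length $e<\infty$, and let $U$ be its upper endpoint. With probability at least $1-3\alpha$, the interval covers both endpoints of the range and is longer than the range by at most $e$. Hence
\begin{align}\label{eq:endpoint}
\PP_{\theta}\{\utau(\theta)\leq U\leq\utau(\theta)+e\}\geq0.7,\qquad\forall\theta.
\end{align}
Let $\bar\sigma=\max_{\lambda\in\Lambda}\norm{\lambda}$, the Lipschitz constant of $\utau$. Some $\theta$ of norm $1/2$ has $\utau(\theta)=\bar\sigma/2$, and $\TV(N(\theta,I),\gamma_{1})<0.2$. Thus \eqref{eq:endpoint} forces $\bar\sigma\leq2e$.

Given $m=\lceil25\log K\rceil$ independent observations $\theta+Z_{i}$, take a median of the $m$ values of $U$. Project it onto the interval $[\utau(\theta+Z_{1})\pm K\bar\sigma]$. By Hoeffding's inequality, the median has error greater than $e$ with probability at most $K^{-2}$. If $\norm{Z_{1}}\leq K$, projection does not increase the error and bounds it by $2K\bar\sigma$. Otherwise the error is at most $2\norm{Z_{1}}\bar\sigma$. The mean squared error is therefore at most
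\begin{align*}
e^{2}+4\bar\sigma^{2}+4\bar\sigma^{2}\,\E\norm{Z_{1}}^{4}/K^{2}\leq49e^{2}.
\end{align*}
By splitting and homogeneity, a single observation gives root mean squared error at most $7e\sqrt m$. Proposition \ref{prop:general}(i) now yields $\omega(\Lambda)\leq14e\sqrt{3m}$.

\section{Proofs for Moment Matching}

\subsection{Polynomials under a Poincar\'e Inequality}
For a random vector $X$ with a finite Poincar\'e constant, define the symmetric Appell tensors $A_{k}^{X}$ by
\begin{align*}
\frac{e^{t'x}}{\E e^{t'X}}=\sum_{k\geq0}\frac{\inner{A_{k}^{X}(x),t^{\otimes k}}}{k!}.
\end{align*}
The generating function shows that $\E A_{k}^{X}(X)=0$ for $k\geq1$. It also shows that $\partial_{i}\inner{T,A_{k}^{X}}=k\inner{T_{i},A_{k-1}^{X}}$ for a symmetric tensor $T$ with slices $T_{i}$. Consequently, every polynomial has the expansion
\begin{align}\label{eq:expand}
q=\sum_{k}\inner{\E\nabla^{k}q(X),A_{k}^{X}}/k!.
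\end{align}
If $X$ has Poincar\'e constant $b^{2}$, induction on $k$ gives the first inequality below, and duality gives the second:
\begin{align}\label{eq:appell}
\norm{\inner{T,A_{k}^{X}(X)}}_{2}\leq k!\,b^{k}\norm{T},\qquad\norm{\E[F\otimes A_{k}^{X}(X)]}\leq k!\,b^{k}\norm{F}_{2}.
\end{align}
Here $T$ is any tensor of order $k$, and $F$ is any square integrable random tensor.

For $Y=W+Z$ with $W$ independent of $Z$, multiplying generating functions gives, for symmetric $T$,
\begin{align}\label{eq:binomial}
\inner{T,A_{k}^{Y}(Y)}=\sum_{j=0}^{k}\binom kj\inner{T,A_{j}^{Z}(Z)\otimes A_{k-j}^{W}(W)}.
\end{align}
The $A_{j}^{Z}$ are the Hermite tensors. They are orthogonal across $j$, and $\norm{\inner{T,A_{j}^{Z}(Z)}}_{2}^{2}=j!\norm{T}^{2}$ for symmetric $T$.

\begin{lemma}\label{lem:poly}
For each integer $d\geq1$ there are constants $c,C>0$ with the following property. Let $W$ have Poincar\'e constant $b^{2}$ with $b\leq c$, and let $Y=W+Z$.
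\begin{enumerate}[label=(\roman*)]
\item Every vector-valued polynomial $q$ of degree at most $2d$ satisfies
\begin{align*}
\sum_{k}\norm{\nabla^{k}q(Y)}_{2}+\norm{q(Y)}_{8}\leq C\norm{q(Y)}_{2}.
\end{align*}
\item Let $m(Y)=\E[W\mid Y]$, and let $p(Y)$ be its $L^{2}$ projection on polynomials of degree at most $d$. Then
\begin{align*}
\norm{m(Y)-p(Y)}_{2}\leq C\sqrt K\,b^{d+2},\qquad\norm{m(Y)-p(Y)}_{4}\leq C\sqrt K\,b^{d/3}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put $T_{k}=\E\nabla^{k}q(Y)$ and $S^{2}=\sum_{k}\norm{T_{k}}^{2}/k!$. Insert \eqref{eq:binomial} into \eqref{eq:expand}. The terms with $j=k$ have total $L^{2}$ norm $S$. By \eqref{eq:appell} and independence, the others have norm at most $CbS$. For small $c$, therefore, $S/2\leq\norm{q(Y)}_{2}\leq2S$. Applying this equivalence also to $\nabla^{k}q$ bounds the derivatives. The $L^{8}$ bound follows from \eqref{eq:Lr} by induction on the degree, since $Y$ has Poincar\'e constant $1+b^{2}$.

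For (ii), let $\phi=m-p$ and $g(x)=\E\phi(x+Z)$. The function $g$ is smooth, with
\begin{align*}
\nabla^{j}g(W)=\E[\phi(Y)\otimes A_{j}^{Z}(Z)\mid W].
\end{align*}
Put $n_{j}=\norm{\nabla^{j}g(W)}_{2}$. Bessel's inequality gives $n_{j}\leq\sqrt{j!}\,\norm{\phi(Y)}_{2}$.

For $k\leq d$, each coordinate of $\phi(Y)$ is orthogonal to the left side of \eqref{eq:binomial}. Isolating the term $j=k$ and bounding the others by \eqref{eq:appell},
\begin{align*}
\norm{\E\nabla^{k}g(W)}\leq\sum_{j<k}\frac{k!}{j!}\,b^{k-j}n_{j}.
\end{align*}
The Poincar\'e inequality for $\nabla^{k}g$ then gives
\begin{align*}
n_{k}\leq b\,n_{k+1}+\sum_{j<k}(db)^{k-j}n_{j},\qquad k=0,\ldots,d.
\end{align*}
I claim that $n_{k}\leq2b\,n_{k+1}$ for these $k$, provided that $2db^{2}\leq1/3$. Indeed, if the claim holds for smaller indices, the sum is at most $n_{k}\sum_{i\geq1}(2db^{2})^{i}\leq n_{k}/2$. It follows that $n_{0}\leq Cb^{d+1}\norm{\phi(Y)}_{2}$.

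By orthogonality and the bound $\norm{W-\E W}_{2}\leq b\sqrt K$,
\begin{align*}
\norm{\phi(Y)}_{2}^{2}=\E\inner{W-\E W,\phi(Y)}=\E\inner{W-\E W,g(W)}\leq b\sqrt K\,n_{0}.
\end{align*}
This proves the $L^{2}$ bound. Next, \eqref{eq:Lr} and part (i) give
\begin{align*}
\norm{\phi(Y)}_{8}\leq\norm{W-\E W}_{8}+\norm{p(Y)-\E W}_{8}\leq Cb\sqrt K.
\end{align*}
The $L^{4}$ bound follows from $\norm{\cdot}_{4}\leq\norm{\cdot}_{2}^{1/3}\norm{\cdot}_{8}^{2/3}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:matching}}\label{app:matching}
Let $d=\lceil2/\e\rceil$, so that $2d\leq D$. By enlarging $C$, I may assume that $a$ exceeds any given constant depending on $\e$. Fix $s\geq a^{2}-1$. For $\theta_{i}\sim\nu_{i}$, put
\begin{align*}
W_{i}=(\theta_{i}+Z')/\sqrt s,\qquad Y_{i}=W_{i}+Z,\qquad b=\sqrt{2/s}\leq2K^{-\e}.
\end{align*}
Each $W_{i}$ has Poincar\'e constant $b^{2}$. Define $m_{i}$ and $p_{i}$ as in Lemma \ref{lem:poly}. Since $\e d\geq2$,
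\begin{align}\label{eq:approx}
\norm{(m_{i}-p_{i})(Y_{i})}_{2}\leq Cb,\qquad\norm{(m_{i}-p_{i})(Y_{i})}_{4}\leq C.
\end{align}

\paragraph{Step 1: Polynomials Have Nearly Equal Means.} The tensors $\E A_{k}^{Y_{0}}(Y_{1})$ have generating function $\E e^{t'Y_{1}}/\E e^{t'Y_{0}}$. Each is thus a sum, over partitions of $\{1,\ldots,k\}$, of tensor products of cumulant differences. The difference of order $j\leq2d$ has norm at most $b^{j}$. So $\norm{\E A_{k}^{Y_{0}}(Y_{1})}\leq Cb$ for $1\leq k\leq2d$. By \eqref{eq:expand} and Lemma \ref{lem:poly}(i), every polynomial $f$ of degree at most $2d$ satisfies
\begin{align}\label{eq:advantage}
|\E f(Y_{1})-\E f(Y_{0})|\leq Cb\norm{f(Y_{0})}_{2}.
\end{align}

\paragraph{Step 2: The Two Projections Are Close.} Let $q=p_{1}-p_{0}$, and define a polynomial of degree at most $2d$ by
\begin{align*}
f(y)=\dv q(y)-\inner{y-p_{0}(y),q(y)}.
\end{align*}
Gaussian integration by parts and the definition of $p_{i}$ give
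\begin{align*}
\E\dv q(Y_{i})=\E\inner{Y_{i}-W_{i},q(Y_{i})}=\E\inner{Y_{i}-p_{i}(Y_{i}),q(Y_{i})}.
\end{align*}
Hence $\E f(Y_{0})=0$ and $\E f(Y_{1})=-\norm{q(Y_{1})}_{2}^{2}$.

Write the density of $Y_{0}$ as $e^{-V}$. Then $\nabla V(y)=y-m_{0}(y)$ and $\nabla^{2}V(y)=I-\Cov(W_{0}\mid Y_{0}=y)\preceq I$. These derivatives have moments of all orders under the law of $Y_{0}$. Integrating by parts twice under that law,
\begin{align*}
\E\big(\dv q-\inner{\nabla V,q}\big)^{2}=\E\tr\{(\nabla q)^{2}\}+\E\,q'(\nabla^{2}V)q\leq C\norm{q(Y_{0})}_{2}^{2},
\end{align*}
where the inequality uses Lemma \ref{lem:poly}(i). The function squared on the left differs from $f$ by $\inner{m_{0}-p_{0},q}$. By \eqref{eq:approx}, H\"older's inequality, and Lemma \ref{lem:poly}(i), this difference also has $L^{2}$ norm at most $C\norm{q(Y_{0})}_{2}$. Now \eqref{eq:advantage} gives
\begin{align*}
\norm{q(Y_{1})}_{2}^{2}\leq Cb\norm{q(Y_{0})}_{2}.
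\end{align*}
The same inequality holds with the indices exchanged, so both norms are at most $Cb$. Let $f_{i}$ be the density of $Y_{i}$. Together with \eqref{eq:approx}, this shows that
\begin{align}\label{eq:scores}
\int\min(f_{0},f_{1})\,\norm{m_{1}-m_{0}}^{2}\leq Cb^{2}.
\end{align}

\paragraph{Step 3: Integration over the Noise Level.} Let $J(s)$ be the average divergence of the two laws $\nu_{i}*\gamma_{1+s}$ from their equal mixture. These are the laws of $\sqrt s\,Y_{i}$. At the point $\sqrt s\,y$, their scores differ by $(m_{1}(y)-m_{0}(y))/\sqrt s$. De Bruijn's identity and \eqref{eq:scores} give
\begin{align*}
-J'(s)=\frac{1}{4s}\int\frac{f_{0}f_{1}}{f_{0}+f_{1}}\norm{m_{1}-m_{0}}^{2}\leq\frac{C}{s^{2}}.
\end{align*}
The priors have finite second moments, so $J(s)\to0$ as $s\to\infty$. Hence $J(a^{2}-1)\leq C/a^{2}$. By Pinsker's inequality, the squared total variation distance in the proposition is at most $2J(a^{2}-1)$.

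\subsection{Proof of Proposition \ref{prop:complete}}\label{app:complete}
For the lower bound, take $D$-matched priors, and take $U$ and $e$ as in \eqref{eq:endpoint}. Let $a=CK^{\e}$, with $C$ so large that the distance in Proposition \ref{prop:matching} is at most $0.1$. Apply $U$ to $\theta_{i}/a+Z$, where $\theta_{i}\sim\nu_{i}$. By \eqref{eq:endpoint} and Markov's inequality, with probability at least $0.6$,
\begin{align*}
|aU-\E_{\nu_{i}}\utau|\leq ae+10\,\omega(\Lambda).
\end{align*}
The two laws of $U$ are within $0.1$ in total variation, so these two events intersect. Using $\omega(\Lambda)\leq Ce\sqrt{\log K}$ gives $|\E_{\nu_{1}}\utau-\E_{\nu_{0}}\utau|\leq CK^{\e}e$.

For the upper bound, it suffices by Proposition \ref{prop:excess} to show that $\omega(\Lambda)\leq C\mu_{D}(\Lambda)$. Given $\nu_{0}\in\cP_{1}$, let $\psi$ be the sign of $\utau-\E_{\nu_{0}}\utau$. Give $\nu_{1}$ the density $1+(\psi-\E_{\nu_{0}}\psi)/4$ relative to $\nu_{0}$. Then
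\begin{align*}
\E_{\nu_{1}}\utau-\E_{\nu_{0}}\utau=\tfrac14\E_{\nu_{0}}|\utau-\E_{\nu_{0}}\utau|.
\end{align*}
Let $W_{i}\sim\nu_{i}*\gamma_{1}$. The density of $W_{1}$ relative to $W_{0}$ lies in $[1/2,3/2]$. So $W_{1}$ has Poincar\'e constant $6$, which implies $\nu_{1}\in\cP_{5}$. By \eqref{eq:appell}, also $\norm{\E A_{k}^{W_{0}}(W_{1})}\leq C$ for $k\leq D$. The logarithm of the generating function of these tensors generates the cumulant differences, so those differences have norm at most $C$ as well. Shrinking both priors by a factor that depends only on $D$ makes them $D$-matched.

\section{Proofs for Length under Heterogeneity}
Fix a weight vector $w\in\Lambda$ that attains $R_{M}$, and define the seminorm
\begin{align*}
B(\theta)=\max_{\lambda\in\Lambda}|(\lambda-w)'\theta|\leq\min\{R_{M}H_{M}(\theta),\ \utau(\theta)-\ltau(\theta)\}.
\end{align*}
Write $L^{*}=L^{*}(\Lambda)$, and note that
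\begin{align}\label{eq:sigmaw}
L^{*}\geq\sigma_{w}/2>0.
\end{align}
Indeed, under $\theta=0$ a robust CI covers $0$ with probability at least $0.9$. By comparison with $\theta=w/(2\sigma_{w})$, it covers $\sigma_{w}/2$ with probability at least $0.7$.

\subsection{Supplementary Lemmas}
Call a random vector $\xi$ \emph{faint} if its law is cohesive, $\norm{\E\xi}\leq1$, and $\norm{\Cov\xi}\leq1$. Recall that the last norm is the Frobenius norm.

\begin{lemma}\label{lem:faint}
For $\e,\delta\in(0,1]$, there is a constant $C$, depending only on $(\e,\delta)$, such that every faint $\xi$ satisfies $\PP\{B(\xi)>CK^{\e}L^{*}\}\leq\delta$.
\end{lemma}
\begin{proof}
Let $\xi_{0}=\xi-\E\xi$, with cumulant tensors $\kappa_{k}$ and moment tensors $N_{k}=\E\xi_{0}^{\otimes k}$. Put $D=\lceil12/\e\rceil$ and
\begin{align*}
\Gamma=\max\Big\{1,\ \max_{k\leq2D}\norm{\kappa_{k}}^{1/k}\Big\}.
\end{align*}
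I first show that $\Gamma\leq CK^{\e/2}$. Suppose that $\Gamma>1$, so that the maximum is attained at some $k\geq3$.

Consider first $k>D$. With $X=\xi_{0}+Z$, differentiating the cumulant generating function gives $\kappa_{k}=\E[X\otimes A_{k-1}^{X}(X)]$. By \eqref{eq:appell}, $\norm{\kappa_{k}}\leq C\sqrt K$. Hence $\Gamma\leq CK^{1/(2D)}$.

Now consider $k\leq D$. Let $G$ be the inner product of two independent copies of $\xi_{0}$, so that $\E G^{j}=\norm{N_{j}}^{2}$. Faintness gives $\E G^{2}\leq1$. Expressing moments through cumulants gives $\norm{N_{2D}}\leq C\Gamma^{2D}$. For $2\leq j\leq D$, H\"older's inequality between the exponents $2$ and $2D$ yields
\begin{align*}
\norm{N_{j}}\leq(\E|G|^{j})^{1/2}\leq\norm{N_{2D}}^{(j-2)/(2D-2)}\leq C\Gamma^{D(j-2)/(D-1)}\leq C\Gamma^{j-1}.
\end{align*}
Since $N_{1}=0$, expressing $\kappa_{k}$ through moments gives $\Gamma^{k}=\norm{\kappa_{k}}\leq C\Gamma^{k-1}$. Hence $\Gamma\leq C$, which proves the bound on $\Gamma$.

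The law of $\xi_{0}/\Gamma$ and the point mass at zero are $D$-matched. Apply Proposition \ref{prop:matching} with $\e/2$, and use $\norm{\E\xi}\leq1$ to account for the mean. For $a=CK^{\e}$ with $C$ large,
\begin{align*}
\TV\big(\Law(\xi/a+Z),\gamma_{1}\big)\leq\delta/4.
\end{align*}

Take a robust CI with $\ell(CI,0)\leq2L^{*}$. Rejecting when its length exceeds $2L^{*}$ tests $\theta=0$ against $B(\theta)>2L^{*}$, with both errors at most $0.2$. Splitting and majority voting give a test of $\theta=0$ against $B(\theta)>C'L^{*}$ with both errors at most $\delta/4$, where $C'$ depends only on $\delta$. Applied to $\xi/a+Z$, this test rejects with probability at most $\delta/2$. Therefore $(1-\delta/4)\,\PP\{B(\xi)>C'aL^{*}\}\leq\delta/2$.
\end{proof}

\begin{lemma}\label{lem:twoparts}
Let $\theta\sim\nu\in\cP_{1}$, and let $\Theta_{0}$ and $\Theta_{1}$ each have $\nu$-probability at least $1/3$. There is an affine function $u$ of $\theta$ such that
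\begin{align*}
\E[H_{M}^{2}(u)\mid\theta\in\Theta_{1}]\leq\E[H_{M}^{2}(\theta)\mid\theta\in\Theta_{0}],
\end{align*}
and $(\theta-u)/(C\log K)$ is faint, where $C$ is a universal constant.
\end{lemma}
\begin{proof}
Let $(m,S)$ be the mean and covariance of $\theta$, and let $(m_{i},S_{i})$ be its mean and covariance given $\theta\in\Theta_{i}$. Cohesion gives $S\preceq I$, so $S_{1}\preceq3I$. For $W=\theta+Z$,
\begin{align*}
\E[A_{1}^{W}(W)\mid\theta]=\theta-m,\qquad\E[A_{2}^{W}(W)\mid\theta]=(\theta-m)(\theta-m)'-S.
\end{align*}
Applying \eqref{eq:appell} to the indicator of $\Theta_{i}$ gives $\norm{m_{i}-m}+\norm{S_{i}-S}\leq C$.

Let $E$ be the positive part of $S_{1}-S_{0}$, so that $\norm{E}\leq C$ and $S_{1}\preceq S_{0}+E$. The last inequality implies that
\begin{align*}
S_{1}^{1/2}=S_{0}^{1/2}G_{0}+E^{1/2}G_{1}
\end{align*}
for matrices with $\norm{G_{0}}_{\op},\norm{G_{1}}_{\op}\leq1$. For example, take $G_{0}=S_{0}^{1/2}(S_{0}+E)^{+}S_{1}^{1/2}$ and $G_{1}=E^{1/2}(S_{0}+E)^{+}S_{1}^{1/2}$.

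For $j=0,\ldots,\lceil\log_{2}K\rceil+1$, let $P_{j}$ project on the eigenvectors of $S_{1}$ with eigenvalues in $(2^{1-j},2^{2-j}]$. Let $P_{*}$ project on the remaining eigenvectors, whose eigenvalues are at most $1/K$. Within the range of $P_{j}$, let $\tilde P_{j}$ project on the right singular vectors of $E^{1/2}G_{1}P_{j}$ with singular values at most $2^{-j/2}$. The fourth powers of all its singular values sum to at most $\norm{E}^{2}$. Hence $P_{j}-\tilde P_{j}$ has rank at most $C4^{j}$. Define
\begin{align*}
\tilde P=\sum_{j}\tilde P_{j},\qquad F=S_{0}^{1/2}G_{0}\tilde P(S_{1}^{+})^{1/2},\qquad u=m_{0}+F(\theta-m_{1}).
\end{align*}
Given $\theta\in\Theta_{1}$, the vector $u$ has mean $m_{0}$ and covariance $S_{0}^{1/2}G_{0}\tilde PG_{0}'S_{0}^{1/2}\preceq S_{0}$. This proves the first claim.

For the second claim, observe that $(I-F)P_{*}=P_{*}$ and
\begin{align*}
(I-F)S_{1}^{1/2}P_{j}=S_{1}^{1/2}(P_{j}-\tilde P_{j})+E^{1/2}G_{1}\tilde P_{j}.
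\end{align*}
The right side has operator norm at most $3\cdot2^{-j/2}$, so $\norm{(I-F)P_{j}}_{\op}\leq3$. By the rank bound, its Schatten $4$-norm is at most $C$. Summing over $j$ and the block $P_{*}$,
\begin{align*}
\norm{I-F}_{\op}\leq C\log K,\qquad\norm{(I-F)S_{1}(I-F)'}\leq C(\log K)^{2}.
\end{align*}
Since $\norm{S-S_{1}}\leq C$, the second bound also holds with $S$ in place of $S_{1}$. Finally, $\theta-u=(I-F)(\theta-m_{1})+m_{1}-m_{0}$ has mean of norm at most $C\log K$. After division by a large multiple of $\log K$, it is an affine contraction of $\theta$. It is therefore cohesive, and hence faint.
\end{proof}

\subsection{Proof of Proposition \ref{prop:length}}\label{app:length}
For (i), a robust CI covers both endpoints with probability at least $1-2\alpha>\alpha$. So $\ell(CI,\theta)\geq\utau(\theta)-\ltau(\theta)$. The maximum of the right side over $H_{M}(\theta)\leq\eta$ is $d_{M}\eta$. The point $\theta=0$ gives the other term.

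For (ii), write $R=R_{M}$. If $R=0$, the conventional CI suffices by \eqref{eq:sigmaw}. Suppose that $R>0$.

\paragraph{Step 1: A Test between Two Composite Hypotheses.} For $\eta>0$ and $t=C_{0}K^{\e}L^{*}$, define the disjoint sets
\begin{align*}
\Theta_{0}=\{\theta:H_{M}(\theta)\leq\eta\},\qquad\Theta_{1}=\{\theta:B(\theta)\geq(1+\e)R\eta+t\}.
\end{align*}
Let $v=v(K,1/15)$. I claim that, if $C_{0}$ is large enough in terms of $\e$, no $\nu\in\cP_{v}$ gives both sets probability at least $1/3$.

Suppose otherwise. Apply Lemma \ref{lem:twoparts} to $\theta/\sqrt v$ and undo the scaling. This gives $u$ with $\E[H_{M}^{2}(u)\mid\theta\in\Theta_{1}]\leq\eta^{2}$ such that $(\theta-u)/(C\sqrt v\log K)$ is faint. By Markov's inequality,
\begin{align*}
\nu\{\theta\in\Theta_{1},\ H_{M}(u)<(1+\e)\eta\}\geq\tfrac13\{1-(1+\e)^{-2}\}\geq\e/4.
\end{align*}
Since $\sqrt v\log K\leq CK^{\e/2}$, Lemma \ref{lem:faint} with parameters $(\e/2,\e/5)$ gives $\nu\{B(\theta-u)>t\}\leq\e/5$ for large $C_{0}$. Some $\theta\in\Theta_{1}$ therefore satisfies
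\begin{align*}
B(\theta)\leq R\,H_{M}(u)+B(\theta-u)<(1+\e)R\eta+t.
\end{align*}
This contradicts the definition of $\Theta_{1}$ and proves the claim.

Given a finitely supported prior on $\Theta_{0}\cup\Theta_{1}$, apply Proposition \ref{prop:decomp} and select the set with the larger $\nu_{T}$-probability. The Bayes error is at most $1/3+1/15=0.4$. By the minimax theorem, one randomized test has error at most $0.4$ throughout $\Theta_{0}\cup\Theta_{1}$. Fix $\eta=t/(\e R)$, so that $\Theta_{1}=\{\theta:B(\theta)\geq(1+2\e)R\eta\}$.

\paragraph{Step 2: An Upper Confidence Bound on the Bias.} For each integer $m$, split $\htheta$ into $m$ observations of $\theta/\sqrt m$. Apply the test to each and take a majority vote. By Hoeffding's inequality, this tests
\begin{align*}
H_{M}(\theta)\leq\eta\sqrt m\qquad\text{against}\qquad B(\theta)\geq(1+2\e)R\eta\sqrt m
\end{align*}
with both errors at most $e^{-m/50}$. Choose $m_{0}$ with $\sum_{m\geq m_{0}}e^{-m/50}\leq\alpha/2$. Let $\hat m$ be the first $m\geq m_{0}$ at which the null is accepted, and put
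\begin{align*}
\hat B=(1+2\e)R\eta\sqrt{\hat m}.
\end{align*}
If $\hat B<B(\theta)$, some test has accepted although its alternative is true. This has probability at most $\alpha/2$.

The null is true at $m=\max\{m_{0},\lceil H_{M}^{2}(\theta)/\eta^{2}\rceil\}$. Hence, with probability at least $1-\alpha/2$,
\begin{align*}
\hat B\leq(1+2\e)R\{H_{M}(\theta)+\eta\sqrt{m_{0}}\}\leq(1+2\e)R\,H_{M}(\theta)+CK^{\e}L^{*}.
\end{align*}

\paragraph{Step 3: The Interval.} Let $z$ be the $(1-\alpha/4)$-quantile of $N(0,1)$, and report
\begin{align*}
CI=\big[w'\htheta\pm(z\sigma_{w}+\hat B)\big].
\end{align*}
By a union bound, it contains the entire range with probability at least $1-\alpha$. By Step 2 and \eqref{eq:sigmaw}, $\ell(CI,\theta)\leq2(1+2\e)R\,H_{M}(\theta)+CK^{\e}L^{*}$. Replacing $\e$ by $\e/2$ completes the proof.

\end{document}
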